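\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathbf I}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\cE}{\mathcal E}
\newcommand{\hW}{\widehat W}
\newcommand{\hU}{\widehat U}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{RIVAL: A Sharp Threshold for Learning Well-Conditioned\\
Linear Causal Models from Imperfect Priors, Without Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational data do not determine a linear Gaussian causal model, and a barely-better-than-chance prior on a sparse graph consists mostly of false edges. We determine when the two together suffice. Consider acyclic structural VARs on $d$ variables with a well-conditioned innovation covariance and at most $dk$ contemporaneous edges, each of size at most a known $w$. We assume neither faithfulness, nor equal noise variances, nor a minimum signal. Let each prior entry be correct independently with probability $\acc>1/2$, and put $J=(\acc-\frac12)\logit(\acc)$. Given the covariance, our estimator \textbf{RIVAL}, which does not know $\acc$, has squared error at most a fraction $O(\log(e+kJ)/(kJ))$ of $dkw^2$, whatever the dimension. For $1\le k\le d/3$ and $kw^2\le1/4$, the minimax fraction tends to zero \emph{if and only if $kJ\to\infty$}, and our rate is optimal up to the logarithm when $\acc$ is bounded away from one. The upper bound extends to finite samples, to unknown edge-dependent accuracies, and to arbitrary biases on causally unrelated pairs. It rests on a geometric fact: up to relative error $\varepsilon$, the $d!$ causal explanations of a well-conditioned covariance reduce to $\exp(O(d\log^2(e/\varepsilon)))$. If the prior has no directional bias against the causal order, a polynomial-time algorithm is consistent given the covariance once $(2\acc-1)^2k\gg\log^9d$.
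\end{abstract}

\section{Introduction}

Experts and language models supply causal knowledge whose reliability is unknown and varies from edge to edge. Shan and Zhou~\cite{shan} propose to learn how much to trust such a prior. Their consistency theorem assumes equal noise variances, a minimum signal and irrepresentability, under which the data already determine the graph. A prior is needed most where they do not. Each of the $d!$ orderings of the variables gives a linear Gaussian model that fits the observations exactly. Faithfulness removes some of these models, but it gives no uniform finite-sample guarantee~\cite{robins}, and its quantitative form is restrictive~\cite{uhler}. We ask whether \emph{an unreliable prior can replace the identifying assumptions}, and how good it has to be.

For well-conditioned models and independent prior errors, the answer depends on one number: the average degree $k$ times the information $J$ in one prior entry. For example, take a prior with $51\%$ accuracy and a large constant degree, and let $d\to\infty$. Almost every edge asserted by the prior is then false, and infinite data alone leave a constant relative error. Together they give a relative error of order at most $(\log k)/k$.

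Our contributions, all for acyclic linear models with a well-conditioned innovation covariance:
\begin{itemize}[nosep,leftmargin=*]
\item \textbf{A sharp threshold.} With the covariance known, consistent estimation from a flip prior is possible exactly when $kJ\to\infty$, in the range $1\le k\le d/3$, $kw^2\le1/4$ (Theorem~\ref{thm:threshold}). The upper bound is a case of an oracle inequality for priors with sub-Gaussian errors (Theorem~\ref{thm:oracle}). It has a finite-sample form (Corollary~\ref{cor:finite}).
\item \textbf{The size of causal ambiguity.} At any fixed relative resolution, the models that explain one covariance have metric entropy $O(d)$ (Theorem~\ref{thm:entropy}). The reason is that two explanations can differ only to the extent that \emph{direct} effects in one oppose \emph{total} effects in the other (Lemma~\ref{lem:rigid}).
\item \textbf{A polynomial-time algorithm.} If the prior has no directional bias against the causal order, $O(\log d)$ rounds of reweighted sorting succeed at polylogarithmic degree, for any fixed accuracy above $1/2$ (Theorem~\ref{thm:poly}).
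\item \textbf{Per-edge trust without ground truth.} We give a confidence set that is valid for independent prior errors whenever the prior does not favor reversed causal claims. It adapts to a library of trust maps at an additive cost logarithmic in the size of the library (Theorem~\ref{thm:trust}).
\end{itemize}

\section{Related Work}

Linear causal models are identifiable under equal noise variances~\cite{peters} or non-Gaussian noise~\cite{shimizu}. For general Gaussian models, uniform guarantees use strong faithfulness~\cite{uhler} or a minimum-signal condition over all orderings~\cite{vdg}, and they recover only an equivalence class. Indexing the explanations of a covariance by permuted Cholesky factors is standard~\cite{vdg,aragam}. The determinant and AM--GM step in Lemma~\ref{lem:rigid} follows an idea that Loh and B\"uhlmann~\cite{loh} use for known noise variances.

\paragraph{Imperfect and LLM-generated priors.}
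Long et al.~\cite{long} observe that acyclicity helps to correct an expert who errs independently. They assume a known Markov equivalence class and evaluate their method empirically. Hiremath et al.~\cite{hiremath} let an expert order the independence tests, under faithfulness. Mohsin et al.~\cite{mohsin} calibrate semantic priors on other tasks with known graphs, and report that estimated equivalence classes rarely contain the true DAG. The problem of per-edge trust and the controlled-accuracy prior used here come from~\cite{shan}. We need no equivalence class and no calibration task. We know of no earlier consistency threshold for noisy priors without faithfulness.

\paragraph{Noisy sorting and robust selection.}
Orders can be recovered from noisy comparisons~\cite{braverman,mao}, and Makarychev, Makarychev and Vijayaraghavan~\cite{mmv} treat arbitrary known comparison graphs. Our difficulty is that the relevant pairs are unknown: they change with the order, and cancellation can hide them from the precision matrix. Our sorting subroutine is assembled from known tools. It follows~\cite{mmv} in spirit and uses the max-norm relaxation of comparison matrices~\cite{hazan} and directed ball carving~\cite{bnw}. Estimation by pairwise tests goes back to Le Cam and Birg\'e~\cite{birge}. Our localization argument is the usual one for bounded label noise~\cite{massart}.

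\section{RIVAL: Identification via Competing Explanations}

\subsection{Problem Formulation}

Let $d\ge2$, and let $\mathbf x_t\in\mathbb R^d$ follow the structural VAR
\begin{equation}\label{eq:svar}
\mathbf x_t=W^\top\mathbf x_t+\sum_{l=1}^KW_{(l)}^\top\mathbf x_{t-l}+\boldsymbol\epsilon_t,
\qquad \boldsymbol\epsilon_t\overset{\text{iid}}\sim\mathcal N\big(0,\diag(\varsigma_j^2)\big).
\end{equation}
There is an edge $i\to j$ when $W_{ij}\ne0$, and this graph is acyclic. The case $K=0$ is the cross-sectional model. The observations reveal only the reduced-form matrices $W_{(l)}(\Id-W)^{-1}$ and the innovation precision
\[
\Theta=(\Id-W)\diag(\varsigma_j^{-2})(\Id-W)^\top .
\]
All causal ambiguity therefore lies in $W$, which is our target. The total effects are $U=(\Id-W)^{-1}-\Id$.

Throughout, $\|\cdot\|$ is the Frobenius norm. The operations $|\cdot|$, $\min$, $\max$, $(\cdot)_+$, the product $\circ$ and the square $h^{\circ2}$ act entrywise.

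\begin{assumption}[Conditioning]\label{asm:cond}
The eigenvalues of $\Theta$, and of a pilot estimate $\widehat\Theta$ computed from the data, lie in $[1/\kappa,\kappa]$. We write $\eta=\|\widehat\Theta-\Theta\|$.
\end{assumption}

Clipping the eigenvalues of any symmetric pilot enforces this without increasing $\eta$. Constants $c,C>0$ depend only on $\kappa$ and may change from line to line.

The prior is a random matrix $P\in[0,1]^{d\times d}$, where $P_{ij}$ is the confidence in $i\to j$. Put $Y_{ij}=2P_{ij}-1$ for $i\ne j$ and $Y_{ii}=0$. Let $m=\E Y$ and $\xi=Y-m$.

\begin{assumption}[Prior noise]\label{asm:noise}
The prior is independent of the data, and $\E e^{\langle A,\xi\rangle}\le e^{\nu^2\|A\|^2/2}$ for all matrices $A$.
\end{assumption}

By Hoeffding's lemma, independent entries give $\nu=1$, and independent blocks of $n$ entries give $\nu^2=n$.

\begin{definition}[Informative prior]
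Let $\gamma\in(0,1]$ and $J=\gamma^2/\nu^2$. The prior is \emph{$\gamma$-informative} if $m_{ij}\ge\gamma$ for every edge $i\to j$, and $m_{ij}\le-\gamma$ whenever $j$ is an ancestor of $i$. All other means are unrestricted.
\end{definition}

In the \emph{flip prior}, each $P_{ij}\in\{0,1\}$ independently agrees with the true adjacency matrix with probability $\acc>1/2$. Here $\gamma=2\acc-1$. The Kearns--Saul inequality~\cite{berend} states that Assumption~\ref{asm:noise} holds with $\nu^2=2\gamma/\logit(\acc)$, so
\[
J=(\acc-\tfrac12)\logit(\acc).
\]
The same values of $\gamma$ and $\nu$ work if the accuracies vary arbitrarily above $\acc$. They also work if the expert reports ancestry instead of adjacency.

\subsection{Min--Max Objective}

For an ordering $\pi$, let $B_\pi$ be the Cholesky factor of $\Theta$ in that order. Thus $B_\pi B_\pi^\top=\Theta$, the diagonal part $D_\pi$ is positive, and $(B_\pi)_{ij}=0$ when $j\prec_\pi i$. The corresponding \emph{explanation} has direct and total effects
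\[
W_\pi=\Id-B_\pi D_\pi^{-1},\qquad U_\pi=(\Id-W_\pi)^{-1}-\Id .
\]
Fix a topological order $\star$ of the true graph, so that $W_\star=W$. Hats denote the same objects computed from $\widehat\Theta$.

Fix a clipping level $w>0$. A rival order $\sigma$ challenges $\pi$ with those of its edges that run against the causal flow of $\pi$, and the prior votes on these edges:
\[
h(\pi,\sigma)=\min\big(|\hW_\sigma|,\,|\hU_\pi|^\top,\,w\big),\qquad
Z(\pi,\sigma)=\big\langle h(\pi,\sigma)^{\circ2},Y\big\rangle-b(\sigma).
\]
Here $b(\sigma)=\|(|\hW_\sigma|-w)_+\|^2$ penalizes rivals with oversized coefficients. RIVAL returns $\hW_{\hat\pi}$, where
\begin{equation}\label{eq:rival}
\hat\pi\in\arg\min_\pi\max_\sigma Z(\pi,\sigma).
\end{equation}
No reliability parameter appears in~\eqref{eq:rival}.

\subsection{Learning Per-Edge Trust}

The prior may be uninformative on an unknown part of the graph. Let $\mathcal T\subset[0,1]^{d\times d}$ be a finite library of trust maps, fixed before seeing $P$. We let the rival choose a trust map too, and retain the orders that survive every challenge:
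\begin{equation}\label{eq:conf}
\mathcal C_q=\Big\{\pi:\ \big\langle h(\pi,\sigma)^{\circ2},\ \tau\circ Y-\tfrac12\tau^{\circ2}\big\rangle\le q\ \text{ for all }\sigma\text{ and all }\tau\in\mathcal T\Big\}.
\end{equation}

\subsection{Optimization via Reweighted Sorting}

Both~\eqref{eq:rival} and~\eqref{eq:conf} search over orderings. Our polynomial-time variant instead records which pairs matter in each explanation that it visits, through the symmetric matrix
\[
S_\pi=|W_\pi|+|W_\pi|^\top+|U_\pi|+|U_\pi|^\top .
\]
It sorts the variables by the prior's votes on all recorded pairs, refits, and repeats (Appendix~\ref{app:alg}). A wrong explanation exposes, through its own total effects, true edges that it has reversed. So the unrecorded part of $W$ shrinks geometrically until it reaches the level of the sorting error (Lemma~\ref{lem:progress}).

\subsection{Theoretical Properties}

Except in Corollary~\ref{cor:finite}, all statements are conditional on the data. Proofs are in Appendix~\ref{app:proofs}. Let $k\ge1$ satisfy
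\[
\|W\|^2\le dkw^2 .
\]
This holds, for instance, if there are at most $dk$ edges, each of size at most $w$.

\begin{theorem}[Oracle Inequality]\label{thm:oracle}
Under Assumptions~\ref{asm:cond} and~\ref{asm:noise}, let $\gamma\in(0,1]$, $J=\gamma^2/\nu^2$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$,
\[
\|\hW_{\hat\pi}-W\|^2\le C\,\frac{w^2}{J}\Big(d\log(e+kJ)+\log\frac1\alpha\Big)+C\,\frac{\eta^2+\Delta_\gamma}{\gamma},
\]
where
\[
\Delta_\gamma=\|(|W|-w)_+\|^2+\sum_{m_{ij}<\gamma}W_{ij}^2+\sum_{m_{ij}>-\gamma}U_{ji}^2 .
\]
If all $|W_{ij}|\le w$ and the prior is $\gamma$-informative, then $\Delta_\gamma=0$.
\end{theorem}

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Fix $\kappa\ge3$, and let $1\le k\le d/3$ and $kw^2\le1/4$. Consider the models with at most $dk$ edges, all $|W_{ij}|\le w$, and the spectrum of $\Theta$ in $[1/\kappa,\kappa]$. Let
\[
\mathfrak R=\inf_{\widetilde W}\ \sup_{\text{models}}\ \frac{\E\|\widetilde W-W\|^2}{dkw^2},
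\]
where $\widetilde W$ is given $\Theta$, a flip prior and its accuracy. Then
\[
c\,e^{-8J}\min\Big\{1,\frac1{kJ}\Big\}\ \le\ \mathfrak R\ \le\ C\,\frac{\log(e+kJ)}{kJ}.
\]
RIVAL attains the upper bound without knowing the accuracy. The lower bound also holds at $J=0$. Along any sequence of such parameters, $\mathfrak R\to0$ if and only if $kJ\to\infty$.
\end{theorem}

\begin{corollary}[Finite Samples]\label{cor:finite}
Suppose~\eqref{eq:svar} is observed for $T$ steps after $K$ initial values, $\E x_{tj}^2\le\kappa$, and the spectrum of $\Theta$ lies in $[1/\kappa,\kappa]$. Suppose the model has at most $N$ nonzero coefficients over all lags, each of size at most $\kappa$. Then a pilot that uses $N$, $K$ and $\kappa$ achieves $\E\eta^2\le C(N+d)\log((K+1)dT)/T$. If also $|W_{ij}|\le w$, and the prior is $\gamma$-informative and satisfies Assumption~\ref{asm:noise}, then
\[
\frac{\E\|\hW_{\hat\pi}-W\|^2}{dkw^2}\le C\,\frac{\log(e+kJ)}{kJ}+C\,\frac{N+d}{dk}\cdot\frac{\log((K+1)dT)}{\gamma w^2T}.
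\]
For $K=0$, a polynomial-time pilot achieves $\E\eta^2\le Cd^2/T$.
\end{corollary}

For $N=O(dk)$ and fixed accuracy, the required sample size is, up to logarithms, the $w^{-2}$ needed to detect a single edge.

A union bound over the $d!$ orders would put $\log d$ in place of $\log(e+kJ)$, and would say nothing at bounded degree. The next result removes the dimension. Write $\mathsf N(\mathcal A,s)$ for the least number of balls of radius $s$ that cover $\mathcal A$.

\begin{theorem}[Entropy of Causal Explanations]\label{thm:entropy}
Let $\Theta$ be any symmetric matrix with spectrum in $[1/\kappa,\kappa]$. Fix an order $\pi_0$ and put $\cE=\|W_{\pi_0}\|^2$. For $0<s\le r$,
\[
\log\mathsf N\big(\{W_\sigma:\|W_\sigma-W_{\pi_0}\|\le r\},\,s\big)\le Cd\,\log\frac{er}s\,\log\Big(e+\frac{\cE}{s^2}\Big).
\]
Moreover, the family of all explanations satisfies $\log\mathsf N(\{W_\sigma\},s)\le Cd\log^2(e+\cE/s^2)$.
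\end{theorem}

\begin{theorem}[Polynomial Time]\label{thm:poly}
Let Assumptions~\ref{asm:cond} and~\ref{asm:noise} hold with $\nu=1$, and let all $|W_{ij}|\le w$. Suppose that $m_{ij}-m_{ji}\ge2\gamma$ on every edge $i\to j$, where $\gamma\in(0,1]$. Suppose also that, for some topological order $\star$, $m_{ij}\ge m_{ji}$ whenever $i\prec_\star j$. Then the randomized polynomial-time algorithm of Appendix~\ref{app:alg}, which does not use $\gamma$, returns $\widetilde W$ with
\[
\E\|\widetilde W-W\|^2\le C\,dkw^2\,\frac{\log^{9/2}d}{\gamma\sqrt k}+C\eta^2 .
\]
\end{theorem}

These conditions on $m$ hold for the flip prior and for its ancestral version. They allow a different unknown accuracy, at least $(1+\gamma)/2$, for each unordered pair.

\begin{theorem}[Learned Trust]\label{thm:trust}
Let Assumptions~\ref{asm:cond} and~\ref{asm:noise} hold with $\nu=1$ and $\eta\le\bar\eta$, and let all $|W_{ij}|\le w$. Suppose that $m_{ij}\le0$ whenever $j$ is an ancestor of $i$. For a sufficiently large $C_0(\kappa)$, put
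\[
q=C_0\big[\bar\eta^2+dw^2\log^2(e+k)+w^2\log(|\mathcal T|/\alpha)\big].
\]
With probability at least $1-\alpha$, both of the following hold.
\begin{enumerate}[nosep,label=\textup{(\alph*)}]
\item $\star\in\mathcal C_q$.
\item For all $\pi\in\mathcal C_q$, all $g\in(0,1]$, and all $\tau\in\mathcal T$ with $\tau_{ij}\le(m_{ij})_+$ on the true edges,
\[
\|\hW_\pi-W\|^2\le C\Big(\frac q{g^2}+\sum_{\tau_{ij}<g}W_{ij}^2\Big).
\]
\end{enumerate}
\end{theorem}

By (a) and Lemma~\ref{lem:pert}, the diameter of $\{\hW_\pi:\pi\in\mathcal C_q\}$ plus $C\bar\eta$ bounds the error of each member. This bound is observable, and it is valid even for a coin-flipping expert. A library of size $e^{O(d)}$ changes $q$ by only a constant factor. Such a library can contain every split of the variables into a bounded number of communities, with one of finitely many trust levels for each pair of communities.

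\section{Consequences}

\paragraph{Graph recovery.}
Suppose every edge has size between $w/2$ and $w$, and threshold the estimate at $w/4$. Each wrong entry of the adjacency matrix costs at least $w^2/16$ in squared error. With $\Theta$ known and a $\gamma$-informative prior, the expected number of wrong entries is therefore $O(\log(e+kJ)/J)$ per variable.

\paragraph{Safety.}
Every explanation reproduces $\widehat\Theta$ exactly. Hence no prior, even an adversarial one, changes the fitted observational distribution. The proof of Theorem~\ref{thm:oracle} is also unchanged if the minimum in~\eqref{eq:rival} is restricted to any set of orders that contains $\star$. So the prior need never override a direction that is known for other reasons.

\paragraph{Systematic errors.}
For a deterministic binary prior, take $\gamma=1$ and let $\nu\downarrow0$. The error is then at most $C(\eta^2+\Delta_1)$. The prior is charged only for omitted edges and for claims that reverse a true causal path. Invented edges between unrelated variables cost nothing.

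\paragraph{Hidden confounders.}
Suppose latent factors add a covariance of rank $r$, of any strength, to the innovations. The observed precision $\Theta'$ satisfies $0\preceq\Theta-\Theta'\preceq\kappa\Id$, and the difference has rank at most $r$. This adds at most $\kappa\sqrt r$ to the pilot error $\eta$.

\section{Conclusion and Limitations}

In well-conditioned linear models, a prior with independent errors can replace faithfulness and distributional assumptions once degree times information is large. Its accuracy need not be known.

\noindent\textbf{Limitations.}
(i)~The guarantees concern total squared error, not each edge. The constants depend on $\kappa$ and are not optimized, and we report no experiments.
(ii)~The estimator at the sharp threshold, the confidence set and the sparse pilot use exhaustive search. The polynomial-time algorithm has a slower rate and needs a directional condition on the prior.
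(iii)~The minimax bounds differ by a logarithm, and by more as $\acc\to1$.
(iv)~The prior concerns contemporaneous effects. A lag-agnostic prior that endorses lagged feedback against a contemporaneous path is charged through $\Delta_\gamma$.

\appendix

\section{Algorithm Details}\label{app:alg}

Let $L=1+\lceil\log_2d\rceil$. Let $\mathcal K$ be the set of $X\in[0,1]^{d\times d}$ that satisfy
\[
X_{ii}=0,\qquad X_{ij}+X_{ji}=1\ \ (i\ne j),\qquad X_{il}\le X_{ij}+X_{jl},
\]
and can be written as $X_{ij}=\langle p_i,p'_j\rangle$ with $\|p_i\|^2,\|p'_j\|^2\le L$. Linear optimization over $\mathcal K$ is a semidefinite program.

Every order matrix $X_{ij}=\mathbf 1\{j\prec i\}$ lies in $\mathcal K$. To see this, bisect the order recursively and use one coordinate per block. Let $p_i$ indicate the blocks whose later half contains $i$, and $p'_j$ the blocks whose earlier half contains $j$.

\medskip\noindent\textbf{Algorithm 1 (Reweighted sorting).} The inputs are $\widehat\Theta$, $Y$, $w$ and $\kappa$. Let $R=\lceil C_0\log d\rceil$ for a sufficiently large $C_0(\kappa)$, and start from any order $\pi_0$. For $t=1,\dots,R$:
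\begin{enumerate}[nosep]
\item Set $M_{t-1}=\max_{t'<t}\widehat S_{\pi_{t'}}$ and $\Omega_t=\min(M_{t-1},w)^{\circ2}$.
\item Find $X^t\in\mathcal K$ that minimizes $\langle\Omega_t\circ Y,X\rangle$ up to additive error $w^2$.
\item Let $\pi_t$ be the result of applying \textsc{Round} to $\{1,\dots,d\}$ with $X=X^t$.
\end{enumerate}
Return $\widetilde W=\hW_{\pi_R}$.

\medskip\noindent\textbf{\textsc{Round}$(V)$.} If $|V|=1$, stop. Otherwise repeat the following until $V$ is empty.
\begin{enumerate}[nosep]
\item Pick any $v\in V$, and draw $r$ from the exponential law with rate $8\log d$. If $r\ge1/2$, abort the whole recursion and output an arbitrary order.
\item If $|\{u\in V:X_{vu}<1/2\}|\le\lceil|V|/2\rceil$, place the ball $A=\{u\in V:X_{vu}\le r\}$ after the rest of $V$. Otherwise place the ball $A=\{u\in V:X_{uv}\le r\}$ before the rest of $V$.
\item Order $A$ by \textsc{Round}$(A)$, and remove $A$ from $V$.
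\end{enumerate}

\section{Theoretical Analysis and Proofs}\label{app:proofs}

\subsection{Notation and Preliminaries}

The singular values of $B_\pi$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. So do its diagonal entries, which are its eigenvalues. Hence $\Id-W_\pi$ and its inverse $\Id+U_\pi$ have operator norm at most $\kappa$. For any two such factors $B,B'$, possibly of different precision matrices, the associated effects satisfy
\begin{equation}\label{eq:basic}
\|W-W'\|\le C\|B-B'\|,\qquad \|U-U'\|\le\kappa^2\|W-W'\|,\qquad \|U\|\le\kappa\|W\|.
\end{equation}
The last two bounds follow from $U-U'=(\Id+U)(W-W')(\Id+U')$ and $U=(\Id+U)W$.

We use four textbook facts. The first three are in~\cite{vershynin} and the last is in~\cite{tsybakov}.
\begin{enumerate}[nosep,label=(F\arabic*)]
\item \emph{Dudley's inequality.} Let $\mathcal A$ be finite, and let $\E e^{t(G_a-G_{a'})}\le e^{t^2v^2\|a-a'\|^2/2}$ for all $t\in\mathbb R$ and $a,a'\in\mathcal A$. With probability at least $1-2e^{-u}$,
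\[
\max_{a,a'}|G_a-G_{a'}|\le Cv\Big[\int_0^\infty\!\sqrt{\log\mathsf N(\mathcal A,s)}\,ds+\sqrt u\,\operatorname{diam}\mathcal A\Big].
\]
\item \emph{VC covering.} For $\varepsilon\in(0,1)$, a Boolean class of VC dimension at most $d$ has an $\varepsilon$-net of at most $(2/\varepsilon)^{Cd}$ of its members, in $L^1$ of any probability measure.
\item \emph{Grothendieck's inequality.} For $X\in\mathcal K$ and any matrix $A$, $|\langle A,X\rangle|\le2L\max_{y,z\in\{\pm1\}^d}y^\top Az$.
\item \emph{Bretagnolle--Huber.} For densities $p,p'$, $\int\min(p,p')\ge\frac12e^{-\mathrm{KL}(p\|p')}$.
\end{enumerate}

\subsection{Supporting Lemmas}

\begin{lemma}[Perturbation in a Fixed Order]\label{lem:pert}
$\|\hW_\star-W\|+\|\hU_\star-U\|\le C\eta$.
\end{lemma}
\begin{proof}
The matrix $A=B_\star^{-1}\widehat B_\star$ is triangular with positive diagonal. Let $\lambda_i\ge\kappa^{-2}$ be the eigenvalues of $AA^\top$. For $x>0$ we have $(x-1)^2\le x^2-1-2\log x$ and $x-1-\log x\le(x-1)^2/x$. Therefore
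\[
\|A-\Id\|^2\le\tr(AA^\top)-d-\log\det(AA^\top)\le\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\le\kappa^2\|AA^\top-\Id\|^2\le\kappa^4\eta^2 .
\]
Thus $\|\widehat B_\star-B_\star\|\le C\eta$, and~\eqref{eq:basic} finishes the proof.
\end{proof}

The next two lemmas hold for every precision matrix with spectrum in $[1/\kappa,\kappa]$, in particular for $\widehat\Theta$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $H(\pi,\sigma)=\min(|W_\sigma|,|U_\pi|^\top)$. Then $\|W_\pi-W_\sigma\|\le C\|H(\pi,\sigma)\|$.
\end{lemma}
\begin{proof}
The matrix $O=B_\pi^{-1}B_\sigma$ is orthogonal. Put $t_j=(D_\sigma)_{jj}/(D_\pi)_{jj}\in(0,\kappa]$. The two factors have the same determinant, so $\prod_jt_j=1$ and hence $\sum_jt_j\ge d$. Since $O=D_\pi^{-1}(\Id+U_\pi)(\Id-W_\sigma)D_\sigma$,
\[
\tfrac12\|O-\Id\|^2=d-\tr O=d-\sum_jt_j+\sum_{i,j}t_j(U_\pi)_{ji}(W_\sigma)_{ij}\le\kappa\sum_{(i,j)\in F}|(U_\pi)_{ji}|\,|(W_\sigma)_{ij}|,
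\]
where $F=\{(i,j):i\prec_\sigma j,\ j\prec_\pi i\}$.

Let $\rho=\|W_\pi-W_\sigma\|$. On $F$ we have $(W_\pi)_{ij}=0$ and $(U_\sigma)_{ji}=0$. Hence $\sum_F(W_\sigma)_{ij}^2\le\rho^2$ and, by~\eqref{eq:basic}, $\sum_F(U_\pi)_{ji}^2\le\kappa^4\rho^2$. Write each product above as the minimum of its two factors times their maximum, and apply Cauchy--Schwarz. With~\eqref{eq:basic} this gives
\[
\rho^2\le C\|O-\Id\|^2\le C\rho\,\|H(\pi,\sigma)\|.\qedhere
\]
\end{proof}

Since $H(\pi,\sigma)\le|W_\sigma|$, Lemma~\ref{lem:rigid} and~\eqref{eq:basic} show that any two orders satisfy
\begin{equation}\label{eq:energy}
\|W_\pi-W_\sigma\|+\|S_\pi\|\le C\|W_\sigma\|.
\end{equation}

\begin{lemma}[Geometric Progress]\label{lem:progress}
Fix a target order $\sigma$ and arbitrary orders $\pi_0,\dots,\pi_R$. Put
\[
M_t=\max_{t'\le t}S_{\pi_{t'}},\qquad V_t=\min(|W_\sigma|,M_t),\qquad e_t=\sum_{j\prec_{\pi_t}i}(V_{t-1})_{ij}^2,\qquad \rho_t=\|W_{\pi_t}-W_\sigma\|.
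\]
There is $\theta=\theta(\kappa)\in(0,1)$ such that $\rho_R^2\le C\big(\theta^R\rho_0^2+\sum_{t=1}^R\theta^{R-t}e_t\big)$.
\end{lemma}
\begin{proof}
Let $u_t=\big\||W_\sigma|-V_t\big\|^2$. Since $M_t\ge|W_{\pi_t}|$, we have $u_t\le\rho_t^2$. Since $V_{t-1}\le V_t\le|W_\sigma|$, we have $\|V_t-V_{t-1}\|^2\le u_{t-1}-u_t$.

The matrix $H(\pi_t,\sigma)$ is at most $V_t=V_{t-1}+(V_t-V_{t-1})$, and it is supported on the pairs with $j\prec_{\pi_t}i$. So Lemma~\ref{lem:rigid} gives a constant $C_1\ge1$ with
\[
u_t\le\rho_t^2\le C_1(e_t+u_{t-1}-u_t).
\]
Thus $u_t\le\theta(u_{t-1}+e_t)$ for $\theta=C_1/(1+C_1)$. Iterate this bound, and use $\rho_R^2\le C_1(e_R+u_{R-1})$ and $u_0\le\rho_0^2$.
\end{proof}

\begin{lemma}[Localization]\label{lem:local}
Let $(G_a)_{a\in\mathcal A}$ be as in \textup{(F1)}, with $0\in\mathcal A$ and $G_0=0$. Let $\lambda>0$, $D\ge1$ and $r_0=v\sqrt D/\lambda$. Suppose that
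\[
\log\mathsf N(\{a\in\mathcal A:\|a\|\le r\},s)\le CD\log^2(er/s)\qquad\text{whenever }r\ge r_0\text{ and }0<s\le r.
\]
Then, with probability at least $1-\alpha$, every $a\in\mathcal A$ satisfies
\[
|G_a|\le\lambda\|a\|^2+\frac{Cv^2}\lambda\Big(D+\log\frac1\alpha\Big).
\]
\end{lemma}
\begin{proof}
For $l\ge0$, apply (F1) to the ball of radius $r_l=2^lr_0$ with $u=l+\log(4/\alpha)$. The failure probabilities sum to less than $\alpha$. Outside these failures,
\[
\max_{\|a\|\le r_l}|G_a|\le Cvr_l\sqrt{D+l+\log(1/\alpha)}\le\frac\lambda8r_l^2+\frac{Cv^2}\lambda\Big(D+l+\log\frac1\alpha\Big).
\]
Also $Cv^2l/\lambda\le C\lambda r_0^2l\le\lambda r_l^2/8+C'\lambda r_0^2$, and $\lambda r_0^2=v^2D/\lambda$. Given $a$, take the least $l$ with $\|a\|\le r_l$. Then $r_l^2\le4\|a\|^2+r_0^2$, which gives the claim.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
For $X\in\mathcal K$, the output of \textsc{Round} satisfies $\Pr(j\prec i)\le CX_{ij}\log^2d+d^{-2}$.
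\end{lemma}
\begin{proof}
The sets $\{u:X_{vu}<1/2\}$ and $\{u:X_{uv}<1/2\}$ meet only in $v$. So every ball that is placed has at most $\lceil|V|/2\rceil$ elements. There are thus at most $\lceil\log_2d\rceil$ levels of recursion and at most $d^2$ draws. The probability of aborting is at most $d^2\cdot d^{-4}$.

Consider a draw made while $i,j\in V$, and call it a \emph{hit} if its ball contains $i$ or $j$. There is at most one hit per level. A ball of the first kind puts $j$ before $i$ only if $X_{vi}\le r<X_{vj}\le X_{vi}+X_{ij}$. A ball of the second kind does so only if $X_{jv}\le r<X_{iv}\le X_{jv}+X_{ij}$. By memorylessness, the conditional probability of either event is at most $8X_{ij}\log d$ times that of a hit. Summing over the draws proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy} (Entropy of Causal Explanations)}

By~\eqref{eq:energy}, every explanation lies within $C\sqrt{\cE}$ of $W_{\pi_0}$. So we may assume $r\le\max(s,C\sqrt{\cE})$, and the global bound follows from the local one.

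\paragraph{Step 1: Nets for fixed weights.}
Consider the Boolean functions $(i,j)\mapsto\mathbf 1\{j\prec_\pi i\}$ on pairs $i\ne j$. Any $d$ pairs contain an undirected cycle, possibly of length two, and no order orients a cycle cyclically. The VC dimension is therefore less than $d$.

By (F2), for each matrix $M$ and each $\delta>0$ there is a set $\mathcal O(M)$ of at most $\exp(Cd\log(e+\|M\|^2/\delta))$ orders with the following property. For every $\sigma$ there is $\pi\in\mathcal O(M)$ such that $\sum M_{ij}^2\le\delta$, where the sum is over the pairs on which $\pi$ and $\sigma$ disagree.

\paragraph{Step 2: A tree of nets.}
Build a tree of depth $R$ with root $\pi_0$. The children of the path $\pi_0,\dots,\pi_{t-1}$ are the orders in $\mathcal O(M_{t-1})$, with $M_{t-1}$ as in Lemma~\ref{lem:progress}. This tree does not depend on any target.

Given $\sigma$ with $\|W_\sigma-W_{\pi_0}\|\le r$, descend by always taking the child supplied by Step~1. The matrix $V_{t-1}$ is at most $M_{t-1}$ and is supported on pairs with $i\prec_\sigma j$. Hence $e_t\le\delta$ for every $t$, and Lemma~\ref{lem:progress} gives
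\[
\|W_{\pi_R}-W_\sigma\|^2\le C(\theta^Rr^2+\delta)\le s^2
\]
for $\delta=cs^2$ and $R=\lceil C\log(er/s)\rceil$. So the leaves form a cover.

\paragraph{Step 3: Counting leaves.}
By~\eqref{eq:energy}, $\|M_{t-1}\|^2\le CR\cE$. The logarithm of the number of leaves is thus at most $CRd\log(e+R\cE/s^2)$. Our restriction on $r$ gives $R\le C\log(e+\cE/s^2)$, so the factor $R$ inside the logarithm can be absorbed into the constant.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:oracle} (Oracle Inequality)}

Put $\rho_\pi=\|\hW_\pi-\hW_\star\|$, $\cE=\|\hW_\star\|^2$ and $\Delta=\Delta_\gamma+\eta^2$. Lemma~\ref{lem:pert} gives $\cE\le2dkw^2+C\eta^2$ and $b(\star)\le C\Delta$. Entrywise,
\[
\min(|\hW_\sigma|,|\hU_\pi|^\top)\le h(\pi,\sigma)+(|\hW_\sigma|-w)_+ .
\]
So Lemma~\ref{lem:rigid} gives a constant $c_1\in(0,1]$ with
\begin{equation}\label{eq:clip}
c_1\|\hW_\pi-\hW_\sigma\|^2\le\|h(\pi,\sigma)\|^2+b(\sigma).
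\end{equation}

\paragraph{Step 1: The truth wins in expectation.}
Let $h=h(\star,\sigma)$. Then $h_{ij}^2\le2U_{ji}^2+2(\hU_\star-U)_{ji}^2$, and $m_{ij}\le-\gamma+2\cdot\mathbf 1\{m_{ij}>-\gamma\}$. By Lemma~\ref{lem:pert} and~\eqref{eq:clip},
\[
\E Z(\star,\sigma)\le-\gamma\|h\|^2-b(\sigma)+C\Delta\le-c_1\gamma\rho_\sigma^2+C\Delta .
\]
Now let $h=h(\pi,\star)$. Then $h_{ij}^2\le2W_{ij}^2+2(\hW_\star-W)_{ij}^2$, and $m_{ij}\ge\gamma-2\cdot\mathbf 1\{m_{ij}<\gamma\}$. In the same way,
\[
\E Z(\pi,\star)\ge\gamma\|h\|^2-b(\star)-C\Delta\ge c_1\gamma\rho_\pi^2-C\Delta .
\]

\paragraph{Step 2: Uniform control of the noise.}
Index the two processes $\langle h(\star,\pi)^{\circ2},\xi\rangle$ and $\langle h(\pi,\star)^{\circ2},\xi\rangle$ by $a=\hW_\pi-\hW_\star$. Both vanish at $a=0$, because $h(\star,\star)=0$. Matrices $h,h'$ with entries in $[0,w]$ satisfy $\|h^{\circ2}-(h')^{\circ2}\|\le2w\|h-h'\|$. By~\eqref{eq:basic} and Assumption~\ref{asm:noise}, both processes satisfy the hypothesis of (F1) with $v=2\kappa^2w\nu$.

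Take $\lambda=c_1\gamma/2$ and $D=d\log(e+J\cE/(dw^2))$. Then $r_0^2\ge dw^2/J$. For $r\ge r_0$ and $s\le r$,
\[
d\log(e+\cE/s^2)\le2d\log(e+\cE/r^2)\log(er/s)\le2D\log(er/s).
\]
So Theorem~\ref{thm:entropy}, applied to $\widehat\Theta$ with $\pi_0=\star$, verifies the hypothesis of Lemma~\ref{lem:local}. With probability at least $1-\alpha$, both processes are bounded in absolute value by $\lambda\rho_\pi^2+\Gamma$ for all $\pi$, where
\[
\Gamma=\frac{Cw^2\nu^2}\gamma\Big(D+\log\frac1\alpha\Big).
\]

\paragraph{Step 3: Final assembly.}
On this event, Step~1 and the definition of $\hat\pi$ give
\[
\lambda\rho_{\hat\pi}^2-\Gamma-C\Delta\le Z(\hat\pi,\star)\le\max_\sigma Z(\hat\pi,\sigma)\le\max_\sigma Z(\star,\sigma)\le\Gamma+C\Delta .
\]
Hence $\rho_{\hat\pi}^2\le C\Delta/\gamma+Cw^2(D+\log(1/\alpha))/J$. The inequality $\log(e+x+y)\le\log(e+x)+y$ gives
\[
\frac{w^2D}J\le\frac{dw^2}J\log(e+2kJ)+C\eta^2 .
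\]
Lemma~\ref{lem:pert} lets us replace $\hW_\star$ by $W$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:threshold} (Sharp Threshold)}

For the upper bound, take $\widehat\Theta=\Theta$ in Theorem~\ref{thm:oracle} and integrate over $\alpha$. We now prove the lower bound.

\paragraph{Step 1: Many models with one distribution.}
Let $n\le k$ be a power of two. Let $Q$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$, and put $\beta=w\sqrt n\le1/2$. On three groups of $n$ variables, consider the model
\[
y=\epsilon,\qquad z=\beta Qy+\sqrt{1-\beta^2}\,\epsilon',\qquad y'=\beta Q^\top z+\sqrt{1-\beta^2}\,\epsilon'',
\]
with independent standard Gaussian noise. It has $2n^2$ edges, each with weight $\pm w$.

The triples $(y_i,(Q^\top z)_i,y'_i)$ are independent stationary Gaussian AR(1) sequences with parameter $\beta$. So the covariance has spectrum in $[\frac{1-\beta}{1+\beta},\frac{1+\beta}{1-\beta}]\subset[1/3,3]$. Each triple is reversible. Exchanging the roles of $y_i$ and $y'_i$, for any set of indices $i$, therefore gives another model with the same distribution.

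Take $\lfloor d/(3n)\rfloor$ independent copies, and add isolated standard Gaussian variables to reach dimension $d$. We obtain a hypercube of models in the class. They share one $\Theta$, and the hypercube has at least $d/6$ coordinates. Changing one coordinate changes $4n$ entries of the adjacency matrix, and changes each of those entries of $W$ by $\pm w$. Different coordinates affect disjoint entries.

\paragraph{Step 2: Assouad's argument.}
The Bernoulli laws with means $\acc$ and $1-\acc$ have KL divergence $2J$. So the laws of the prior under neighboring models have divergence $8nJ$. On the $4n$ entries where the neighbors differ, the two squared errors of any estimate sum to at least $2nw^2$. By (F4), the average of the two risks on those entries is at least $\frac12nw^2e^{-8nJ}$. Averaging over the hypercube and summing over its coordinates gives
\[
\mathfrak R\ge\frac{n}{12k}\,e^{-8nJ}.
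\]
If $J\le1$, take the largest power of two $n\le\min(k,1/J)$. If $J>1$, take $n=1$. Both cases give the stated bound.

Finally, if $kJ$ is bounded along a subsequence, then so is $J$, because $k\ge1$. The lower bound then stays away from zero along that subsequence.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:finite} (Finite Samples)}

We use the likelihood argument of~\cite{barron}. Parameterize the models that satisfy the stated sparsity, coefficient and spectral bounds by their coefficients and noise variances. Choose a net $\mathcal M$ of these models at Euclidean resolution $((K+1)dT)^{-2}$, with
\[
\log|\mathcal M|\le C(N+d)\log((K+1)dT).
\]
Identify each model with its likelihood conditional on the initial values, and let $p$ be the truth.

A parameter change of size $\delta$ changes $\Theta$ by at most $C\delta$. It changes the stacked reduced-form matrix by at most $C\delta d\sqrt{K+1}$. The lagged regressors have total second moment at most $\kappa Kd$. So the nearest $p_0\in\mathcal M$ satisfies $\E\log(p/p_0)\le CT\delta^2(K+1)^2d^3\le C$.

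Let $f\in\mathcal M$ have precision $\Theta_f$, and let $\lambda_i\in[\kappa^{-2},\kappa^2]$ be the eigenvalues of $\Theta^{-1}\Theta_f$. Whatever the past, the one-step conditional densities of $f$ and $p$ have Hellinger affinity at most
\[
\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}\le e^{-c\|\Theta_f-\Theta\|^2}.
\]
Conditioning step by step gives $\E\exp\{\frac12\log(f/p)+cT\|\Theta_f-\Theta\|^2\}\le1$.

Let $\hat f$ maximize the likelihood over $\mathcal M$, and set $\widehat\Theta=\Theta_{\hat f}$. Summing over $\mathcal M$ and applying Jensen's inequality gives
\[
cT\,\E\eta^2\le\log|\mathcal M|+\tfrac12\E\log(p/\hat f)\le\log|\mathcal M|+C .
\]
The bound for RIVAL now follows from Theorem~\ref{thm:oracle}.

For $K=0$, the sample second-moment matrix has mean squared error $((\tr\Theta^{-1})^2+\|\Theta^{-1}\|^2)/T\le2\kappa^2d^2/T$. Clip its eigenvalues to $[1/\kappa,\kappa]$ and invert it.\hfill$\blacksquare$

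\subsection{Proof of Theorem~\ref{thm:poly} (Polynomial Time)}

Let $\cE=\|\hW_\star\|^2\le2dkw^2+C\eta^2$. If $\eta^2>dkw^2$, then every order has error at most $C\eta^2$, by~\eqref{eq:energy} and Lemma~\ref{lem:pert}. So we may assume $\cE\le Cdkw^2$.

\paragraph{Step 1: Noise, uniformly over adaptive weights.}
The weights $\Omega_t$ depend on the prior only through the earlier orders. They therefore belong to a set of at most $(d!)^R$ matrices determined by the data. By~\eqref{eq:energy}, each $\Omega$ in this set satisfies $\|\Omega\|^2\le Cw^2R\cE$.

Let $\Xi$ be the maximum of $y^\top(\Omega\circ\xi)z$ over these $\Omega$ and over $y,z\in\{\pm1\}^d$. The sub-Gaussian maximal inequality gives
\[
\E\,\Xi\le Cw\sqrt{R\cE}\,\sqrt{Rd\log d}\le Cdw^2\sqrt k\,\log^{3/2}d .
\]

\paragraph{Step 2: The relaxation.}
Let $X^\star\in\mathcal K$ be the order matrix of $\star$. If $i\prec_\star j$, then $(X^t-X^\star)_{ij}=X^t_{ij}$ and $(X^t-X^\star)_{ji}=-X^t_{ij}$. Since $\Omega_t$ is symmetric,
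\[
2\gamma\sum_{i\to j}(\Omega_t)_{ij}X^t_{ij}\le\sum_{i\prec_\star j}(\Omega_t)_{ij}(m_{ij}-m_{ji})X^t_{ij}=\langle\Omega_t\circ m,\,X^t-X^\star\rangle\le w^2+4L\,\Xi .
\]
The last step uses the near-optimality of $X^t$ and (F3).

\paragraph{Step 3: Rounding and progress.}
Apply Lemma~\ref{lem:progress} to $\widehat\Theta$ with target $\star$. Since $|W_{ij}|\le w$,
\[
V_{t-1}\le\min(|W|,M_{t-1},w)+|\hW_\star-W| .
\]
Therefore $e_t\le2\sum_{i\to j}(\Omega_t)_{ij}\mathbf 1\{j\prec_{\pi_t}i\}+C\eta^2$. Condition on the prior and the earlier rounds, and apply Lemma~\ref{lem:round}. With Steps~1 and~2,
\[
\E e_t\le\frac{C\log^2d}\gamma\,\big(w^2+L\,\E\,\Xi\big)+2w^2+C\eta^2\le\frac{Cdw^2\sqrt k\,\log^{9/2}d}\gamma+C\eta^2 .
\]
Choose $C_0$ so that $\theta^R\le d^{-2}$. By~\eqref{eq:energy} and $\|W\|^2\le d^2w^2$, we have $\theta^R\rho_0^2\le C(w^2+\eta^2)$. Lemmas~\ref{lem:progress} and~\ref{lem:pert} complete the proof.\hfill$\blacksquare$

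\subsection{Proof of Theorem~\ref{thm:trust} (Learned Trust)}

\paragraph{Step 1: Noise.}
Fix $\tau\in\mathcal T$, and let $h$ range over all the matrices $h(\star,\pi)$ and $h(\pi,\star)$. Index $G=\langle\tau\circ h^{\circ2},\xi\rangle$ by $a=\tau\circ h$. The identity
\[
\tau\circ\big(h^{\circ2}-(h')^{\circ2}\big)=(h+h')\circ(a-a')
\]
shows that (F1) applies with $v=2w$.

The index set is the union of two $C$-Lipschitz images of $\{\hW_\pi\}$. So the global bound of Theorem~\ref{thm:entropy} verifies the hypothesis of Lemma~\ref{lem:local}, with $\lambda=1/4$ and $D=d\log^2(e+\|\hW_\star\|^2/(dw^2))$. Since $\log^2(1+x)\le x$, we have $w^2D\le C(dw^2\log^2(e+k)+\eta^2)$.

Take a union bound over $\mathcal T$. For $C_0$ large enough, with probability at least $1-\alpha$,
\[
|\langle\tau\circ h^{\circ2},\xi\rangle|\le\tfrac14\|\tau\circ h\|^2+\tfrac12q\qquad\text{for all such $h$ and all }\tau\in\mathcal T .
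\]

\paragraph{Step 2: Part (a).}
Let $h=h(\star,\sigma)$. If $m_{ij}>0$, then $U_{ji}=0$. Lemma~\ref{lem:pert} therefore gives $\langle\tau\circ h^{\circ2},m\rangle\le C\eta^2$. The statistic in~\eqref{eq:conf} is at most $C\eta^2+q/2$, which is at most $q$ for $C_0$ large enough.

\paragraph{Step 3: Part (b).}
Let $\pi\in\mathcal C_q$ and $h=h(\pi,\star)$. On true edges, $\tau_{ij}m_{ij}\ge\tau_{ij}^2$. The sum of $h_{ij}^2$ over non-edges is at most $C\eta^2$. The constraint in~\eqref{eq:conf} with $\sigma=\star$ gives
\[
q\ge\tfrac14\|\tau\circ h\|^2-\tfrac12q-C\eta^2 ,
\]
so $\|\tau\circ h\|^2\le Cq$. Splitting the entries according to whether $\tau_{ij}\ge g$ gives
\[
\|h\|^2\le\frac{Cq}{g^2}+2\sum_{\tau_{ij}<g}W_{ij}^2+C\eta^2 .
\]
Since $b(\star)\le C\eta^2\le Cq$, the claim follows from~\eqref{eq:clip} and Lemma~\ref{lem:pert}.\hfill$\blacksquare$

\end{document}
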